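\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\mf}{\mathbf}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}[2]{\left\lceil#1\right\rfloor^{#2}}
\newcommand{\ddt}{\tfrac{d}{dt}}

\title{REDCHO: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the convergence theorem of Aldana-L\'opez, Arag\"u\'es and Sag\"u\'es for REDCHO, a sliding mode protocol of order $m$ for dynamic average consensus. The theorem assumes a connected undirected graph, a bound on a differential expression of the signal differences, and gains for which the undamped protocol EDCHO converges. For arbitrary positive damping, it gives asymptotically exact tracking from a neighborhood of consensus that grows with a design parameter $\theta$, and an ultimately bounded error from every initial condition. The original proof rests on a converse Lyapunov theorem for homogeneous differential inclusions. We prove the full statement with one differential inequality and one compactness argument. The proof also shows that both the radius of the neighborhood and the ultimate bound can be taken proportional to $\theta^{m+1}$.
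\end{abstract}

\section{Introduction}

In dynamic average consensus, each agent of a network measures a time-varying signal and must track the average of all the signals by talking only to its neighbors. Linear protocols generally leave a residual error \cite{kia}, which first order sliding modes can remove \cite{george}. The EDCHO protocol \cite{edcho} uses high order sliding modes to recover the average and its first $m$ derivatives, but it needs internal states that sum to zero over the network. Aldana-L\'opez, Arag\"u\'es and Sag\"u\'es removed this requirement by adding linear damping with rates $\gamma_0,\dots,\gamma_m>0$, and called the resulting protocol REDCHO \cite{redcho}.

Their main result \cite[Theorem 10]{redcho} takes as its hypothesis gains for which EDCHO converges. Its proof obtains a smooth homogeneous Lyapunov function from a converse theorem for differential inclusions \cite[Theorem 4.24]{bernuau}, and estimates the damping terms with the calculus of homogeneous functions of \cite{bhat}. A second Lyapunov function gives boundedness, and the parameter $\theta$ is followed through both estimates. More recently, Aldana-L\'opez \cite[Corollary 2]{chains} proved the existence of globally convergent gains with an explicit Lyapunov function and a change of time. That result requires $\gamma_\mu$ to be proportional to $m+1-\mu$, so it does not contain the earlier theorem. We know of no proof other than the one in \cite{redcho} that covers all positive damping rates and all convergent EDCHO gains.

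Here we give a proof of the same generality that needs no converse Lyapunov theorem and no result on homogeneous systems. It has three steps.
\begin{enumerate}
\item Dividing the error by the scalar $\theta^{m+1}$ removes $\theta$ from the problem.
\item A weighted maximum $N$ of the error coordinates satisfies $\dot N\le c-\lambda N$. This gives the ultimate bound.
\item If $N(0)\le\varepsilon$ with $\varepsilon$ small, then $N$ vanishes at the time that minimizes $N(t)+\varepsilon t$. Otherwise, magnifying solutions at these times would produce an EDCHO solution that stays away from zero.
\end{enumerate}
Apart from the existence and continuation of solutions, we use only the Arzel\`a--Ascoli theorem and the weak-$*$ compactness of bounded sequences in $L^\infty$.

The ingredients have precedents. The inheritance of stability from a homogeneous approximation is classical \cite{rosier}. Scaling of trajectories is central to Levant's analysis of homogeneous inclusions and their robustness \cite{levant,livne}, and it is used in \cite{edcho}. Deducing stability from limits of rescaled trajectories is the fluid limit method \cite{dai,stolyar}, and the penalty $\varepsilon t$ is the device behind Ekeland's principle \cite{ekeland}. Our contribution is the short proof that results from combining them. In particular, the penalty makes it unnecessary to prove a uniform settling time for EDCHO or to iterate a contraction.

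\subsection{Notation}

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\otimes$ for the Kronecker product and $I$ for an identity matrix. The vector $\one\in\R^n$ has all entries equal to one, and $P=I-\one\one^\top/n$ is the projection onto $\one^\perp$. For $\alpha>0$, $\sgn{x}{\alpha}=|x|^\alpha\operatorname{sign}(x)$, entry by entry. Along a trajectory, $\sgn{x(t)}{0}$ stands for any measurable function with entries in $[-1,1]$ that agrees with the sign on each nonzero entry of $x(t)$. Solutions are locally absolutely continuous and satisfy their equations almost everywhere. This is the Filippov convention of \cite[Remark 5]{edcho}. Solutions exist locally and can be continued as long as they remain bounded \cite[\S7]{filippov}. The initial time is $0$.

\section{Problem statement}

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ nodes and incidence matrix $D$, so that $\one^\top D=0$ and $PD=D$. Fix an integer $m\ge0$. Agent $i$ measures a signal $u_i$ whose $m$-th derivative is locally absolutely continuous, and it produces outputs $y_{i,0},\dots,y_{i,m}$. Let $\bar u=\frac1n\sum_iu_i$.

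\begin{defn}[{\cite[Definition 1]{redcho}}]
The network achieves \emph{robust exact dynamic consensus} (robust EDC) if
\begin{equation}\label{eq:goal}
\lim_{t\to\infty}\big|y_{i,\mu}(t)-\bar u^{(\mu)}(t)\big|=0,\qquad 1\le i\le n,\quad 0\le\mu\le m,
\end{equation}
even when agents join or leave at isolated times.
\end{defn}

Such an event restarts the protocol on a new graph, from internal states whose sums over the network are arbitrary. As in \cite{redcho}, robustness therefore means that \eqref{eq:goal} is proved with no condition on these sums, so that the result can be applied again after an event. Remark~\ref{rem:events} returns to this point.

\section{REDCHO}

Fix $\gamma_0,\dots,\gamma_m>0$. Let $\Gamma\in\R^{(m+1)\times(m+1)}$ have diagonal $-\gamma_0,\dots,-\gamma_m$, ones just above the diagonal, and zeros elsewhere. Let $C=[1,0,\dots,0]$, and let $G$ have rows $C,C\Gamma,\dots,C\Gamma^m$. It is lower triangular with unit diagonal, hence invertible. Collect the signals, internal states and outputs of the agents in $U=(u_i)_i$, $X_\mu=(x_{i,\mu})_i$ and $Y_\mu=(y_{i,\mu})_i$. For gains $k_0,\dots,k_m>0$ and $\theta\ge1$, the protocol is
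\begin{equation}\label{eq:redcho}
\begin{aligned}
\dot X_\mu&=X_{\mu+1}-\gamma_\mu X_\mu+k_\mu\theta^{\mu+1}D\sgn{D^\top Y_0}{\frac{m-\mu}{m+1}},\\
Y_\mu&=U^{(\mu)}-\sum_{\nu=0}^mG_{\mu+1,\nu+1}X_\nu,\qquad 0\le\mu\le m,
\end{aligned}
\end{equation}
with $X_{m+1}=0$. We write $\mf X$ and $\mf Y$ for the stacks of $X_0,\dots,X_m$ and $Y_0,\dots,Y_m$, and $\bar{\mf u}=[\bar u,\dots,\bar u^{(m)}]^\top$. Define the polynomials
\[
p_0(s)=1,\qquad p_{\mu+1}(s)=(s+\gamma_\mu)\,p_\mu(s),\quad 0\le\mu\le m.
\]
In these terms, the condition on the signals in \cite[Assumption 3]{redcho} reads as follows.

\begin{assum}\label{as:signals}
For a known $L>0$, $\|p_{m+1}(\ddt)PU(t)\|\le L$ for $t\ge0$.
\end{assum}

To state the condition on the gains, consider for $\delta\ge0$ the system
\[
(\Sigma_\delta)\qquad
\dot Z_\mu=Z_{\mu+1}-k_\mu D\sgn{D^\top Z_0}{\frac{m-\mu}{m+1}}-\delta\gamma_\mu Z_\mu,\qquad 0\le\mu\le m.
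\]
Its state is $\mf Z=(Z_0,\dots,Z_m)\in(\one^\perp)^{m+1}$. The term $Z_{m+1}$ is an arbitrary measurable input with $Z_{m+1}(t)\in\one^\perp$ and $\|Z_{m+1}(t)\|\le L$. Thus a time shift of a solution is again a solution. The system $\Sigma_0$ is the error inclusion of EDCHO.

\begin{defn}
The gains $k_0,\dots,k_m$ are \emph{admissible} for $\mathcal G$ and $L$ if every solution of $\Sigma_0$ on $[0,\infty)$ tends to zero.
\end{defn}

The hypothesis of \cite[Theorem 10]{redcho} is that the gains are chosen as in \cite[Theorem 12]{redcho}, that is, so that the solutions of $\Sigma_0$ vanish after a finite time. All such gains are admissible. Their existence plays no part in the proof, but for completeness it is proved in Appendix~\ref{ap:edcho}. The main theorem is stated in Section~\ref{sec:main}.

\section{Towards convergence: removing $\theta$}

\begin{lem}\label{le:change}
Under Assumption~\ref{as:signals}, for every $\theta\ge1$ and every solution of \eqref{eq:redcho}, the function
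\begin{equation}\label{eq:Z}
\mf Z=\theta^{-(m+1)}(G^{-1}\otimes P)\mf Y
\end{equation}
is a solution of $\Sigma_1$.
\end{lem}

\begin{proof}
Let $p=[p_0,\dots,p_m]^\top$. The vectors $s\,p(s)$ and $\Gamma p(s)$ differ only in their last entry, and the last entry of $C\Gamma^\mu$ is zero for $\mu<m$. By induction, $s^\mu=C\Gamma^\mu p(s)$ for $\mu\le m$. Hence $Y_\mu=\sum_\nu G_{\mu+1,\nu+1}\big(p_\nu(\ddt)U-X_\nu\big)$, and so
\[
\theta^{m+1}Z_\mu=P\big(p_\mu(\ddt)U-X_\mu\big),\qquad 0\le\mu\le m.
\]
Define $Z_{m+1}$ by the same formula. Then $\|Z_{m+1}\|\le L$, because $\theta\ge1$. Applying $\ddt+\gamma_\mu$ and using \eqref{eq:redcho} gives
\[
\theta^{m+1}(\dot Z_\mu+\gamma_\mu Z_\mu)=\theta^{m+1}Z_{\mu+1}-k_\mu\theta^{\mu+1}D\sgn{D^\top Y_0}{\frac{m-\mu}{m+1}}.
\]
Since $D^\top Y_0=\theta^{m+1}D^\top Z_0$, the last term also carries the factor $\theta^{\mu+1}\theta^{m-\mu}=\theta^{m+1}$, which cancels.
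\end{proof}

\section{Convergence of the network average}

Let $\bar x=(I\otimes\one^\top/n)\mf X$. Averaging \eqref{eq:redcho} over the agents removes the coupling, since $\one^\top D=0$. Thus $\dot{\bar x}=\Gamma\bar x$, and the average output is $\bar{\mf u}-G\bar x$. Adding the part $(I\otimes P)\mf Y$ given by \eqref{eq:Z}, we obtain
\begin{equation}\label{eq:split}
\mf Y(t)-\bar{\mf u}(t)\otimes\one=\theta^{m+1}(G\otimes I)\mf Z(t)-\big(Ge^{\Gamma t}\bar x(0)\big)\otimes\one .
\end{equation}
The eigenvalues of $\Gamma$ are $-\gamma_\mu<0$, so the last term decays exponentially for every $\bar x(0)$. It remains to study $\mf Z$.

\section{Convergence of the consensus error}

Let $r_\mu=m+1-\mu$ for $0\le\mu\le m+1$, and define
\[
N(\mf Z)=\max_{0\le\mu\le m}\|Z_\mu\|^{1/r_\mu},\qquad
c=1+L+2n\max_\mu k_\mu,\qquad
\lambda=\frac{\min_\mu\gamma_\mu}{m+1}.
\]
Along a solution we abbreviate $N(\mf Z(t))$ to $N(t)$.

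\begin{lem}\label{le:bound}
For any positive gains and any $\delta\ge0$, every solution of $\Sigma_\delta$ satisfies $N(t)\le N(0)+ct$. If $\delta=1$, it also satisfies $N(t)\le e^{-\lambda t}N(0)+c/\lambda$.
\end{lem}

\begin{proof}
Near a time at which $N>0$, only nonzero entries of $\mf Z$ can attain the maximum, so $N$ is absolutely continuous there. Take such a time at which, in addition, $\dot N$ and $\dot{\mf Z}$ exist and the equations hold. Choose $\mu$, an entry $z$ of $Z_\mu$ and a sign such that $\pm z=N^{r_\mu}$ at that time. The nonnegative function $N^{r_\mu}\mp z$ vanishes there, and hence so does its derivative.

We have $\|Z_{\mu+1}\|\le(1+L)N^{r_\mu-1}$. Moreover, each entry of $D\sgn{D^\top Z_0}{\frac{m-\mu}{m+1}}$ is a sum of fewer than $n$ terms of modulus at most $2N^{r_\mu-1}$. Therefore
\[
r_\mu N^{r_\mu-1}\dot N=\pm\dot z\le cN^{r_\mu-1}-\delta\gamma_\mu N^{r_\mu}.
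\]
So $\dot N\le c-\delta\lambda N$ almost everywhere on $\{N>0\}$. Both bounds follow by integrating from the last zero of $N$ in $[0,t]$, or from $0$ if there is none.
\end{proof}

The next lemma is the only place where the choice of gains matters.

\begin{lem}\label{le:local}
If the gains are admissible, there is $\varepsilon\in(0,1]$ such that every solution of $\Sigma_1$ on $[0,\infty)$ with $N(0)\le\varepsilon$ vanishes for all $t\ge N(0)/\varepsilon$.
\end{lem}

\begin{proof}
We claim that, for some $\varepsilon\in(0,1]$, no solution of $\Sigma_1$ satisfies
\begin{equation}\label{eq:slow}
0<N(0)\le\varepsilon\qquad\text{and}\qquad N(t)\ge N(0)-\varepsilon t\quad\text{for all }t\ge0.
\end{equation}
Otherwise, for each $j\ge1$ take a solution that satisfies \eqref{eq:slow} with $\varepsilon=1/j$. Let $\rho_j\le1/j$ be its value of $N(0)$, and apply to it the scaling
\begin{equation}\label{eq:scale}
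Z_\mu(t)\longmapsto\rho^{-r_\mu}Z_\mu(\rho t),\qquad 0\le\mu\le m+1,
\end{equation}
with $\rho=\rho_j$. Substitution shows that the result $\mf Z^j$ solves $\Sigma_{\rho_j}$. The scaling replaces $N(t)$ by $N(\rho t)/\rho$, so \eqref{eq:slow} and Lemma~\ref{le:bound} give
\[
1-t/j\le N(\mf Z^j(t))\le1+ct,\qquad t\ge0.
\]
By the upper bound and the equations, the $\mf Z^j$ are uniformly bounded and uniformly Lipschitz on each bounded interval. Along a subsequence, $\mf Z^j\to\mf Z$ locally uniformly, and the bounded functions $Z^j_{m+1}$ and $\sigma^j=\lceil D^\top Z^j_0\rfloor^0$ converge weak-$*$ in $L^\infty(0,\infty)$ to some $Z_{m+1}$ and $\sigma$. These limits obey the same bounds, and $Z_{m+1}$ takes values in $\one^\perp$. Near a time at which an entry of $D^\top Z_0$ is nonzero, the corresponding entry of $\sigma^j$ equals its sign for all large $j$. So $\sigma$ is a valid choice of $\sgn{D^\top Z_0}{0}$. Passing to the limit in the integrated equations, we find that $\mf Z$ solves $\Sigma_0$. But $N(\mf Z(t))\ge1$ for all $t$, which contradicts admissibility. This proves the claim.

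Now take a solution of $\Sigma_1$ with $N(0)\le\varepsilon$. The continuous function $N(t)+\varepsilon t$ tends to infinity, so it attains its minimum over $[0,\infty)$ at some $t_*$. Then
\[
N(t_*)+\varepsilon t_*\le N(0)\le\varepsilon\qquad\text{and}\qquad N(t_*+t)\ge N(t_*)-\varepsilon t\quad\text{for all }t\ge0.
\]
Thus $t_*\le N(0)/\varepsilon$, and the claim, applied to the solution started at $t_*$, forces $N(t_*)=0$.

Finally, suppose that $N(t_1)>0$ for some $t_1>t_*$, and let $s$ be the last zero of $N$ before $t_1$. For $t>s$ close to $s$ we have $N(t)\le\varepsilon$ and $t+N(t)/\varepsilon<t_1$. The previous paragraph, applied from time $t$, gives a zero of $N$ in $[t,t_1)$. This contradicts the choice of $s$.
\end{proof}

\section{Convergence of REDCHO}\label{sec:main}

We can now prove \cite[Theorem 10]{redcho}, with the dependence on $\theta$ made explicit.

\begin{thm}\label{th:main}
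Let $\mathcal G$ be connected and undirected, let $\gamma_0,\dots,\gamma_m>0$, let Assumption~\ref{as:signals} hold, and let the gains be admissible for $\mathcal G$ and $L$. There are constants $b,b'>0$, independent of $\theta$ and of the signals, with the following property. For $\theta\ge1$, let
\[
\mathcal R=\big\{\mf Y:\|(I\otimes P)\mf Y\|\le b\,\theta^{m+1}\big\},\qquad
\mathcal R'(t)=\big\{\mf Y:\|\mf Y-\bar{\mf u}(t)\otimes\one\|\le b'\theta^{m+1}\big\}.
\]
Every solution of \eqref{eq:redcho} extends to $[0,\infty)$, and:
\begin{enumerate}
\item[(i)] If $\mf Y(0)\in\mathcal R$, then the agents' outputs agree for $t\ge1$, and \eqref{eq:goal} holds with exponential convergence. No condition is placed on the sums $\sum_ix_{i,\mu}(0)$, so robust EDC is achieved.
\item[(ii)] For any $\mf Y(0)$, there is $T>0$ such that $\mf Y(t)\in\mathcal R'(t)$ for all $t\ge T$. The same $T$ serves for all initial errors $\mf Y(0)-\bar{\mf u}(0)\otimes\one$ in a given bounded set.
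\end{enumerate}
In particular, both neighborhoods become arbitrarily large as $\theta$ increases.
\end{thm}

\begin{proof}
By Lemma~\ref{le:change}, the function $\mf Z$ in \eqref{eq:Z} solves $\Sigma_1$. By Lemma~\ref{le:bound} and \eqref{eq:split}, $\mf Y$ and hence $\mf X$ are bounded on bounded intervals, so solutions extend to $[0,\infty)$. Take $\varepsilon$ from Lemma~\ref{le:local} and set
\[
b=\varepsilon^{m+1}/\|G^{-1}\|,\qquad b'=1+\|G\|\,(1+c/\lambda)^{m+1}.
\]

(i) If $\mf Y(0)\in\mathcal R$, then $\|\mf Z(0)\|\le\varepsilon^{m+1}$, so $N(0)\le\varepsilon$. By Lemma~\ref{le:local}, $\mf Z(t)=0$ for $t\ge1$. Only the exponentially decaying term remains in \eqref{eq:split}, and it is the same for all agents.

(ii) A bound on the initial error bounds both $N(0)$ and $\bar x(0)$. Choose $T$ such that $e^{-\lambda t}N(0)\le1$ and $\|Ge^{\Gamma t}\bar x(0)\|\le1$ for $t\ge T$. For these $t$, Lemma~\ref{le:bound} gives $\|\mf Z(t)\|\le(1+c/\lambda)^{m+1}$, and \eqref{eq:split} gives $\mf Y(t)\in\mathcal R'(t)$.
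\end{proof}

\begin{rem}\label{rem:events}
As in \cite{redcho}, applying (i) after a change of the network requires the new state to lie in the new $\mathcal R$. For finitely many changes this can always be arranged. Fix the event times, the successive graphs, and the internal states with which agents start or join. Suppose that each network satisfies the hypotheses of Theorem~\ref{th:main}. Then \eqref{eq:goal} holds for the final network whenever $\theta$ is large enough.

Indeed, suppose that $\mf X$ at the start of a period does not depend on $\theta$, as is true for the first period. Then $\mf Z$ at that time tends to zero as $\theta\to\infty$. For large $\theta$, Lemma~\ref{le:local} makes $\mf Z$ vanish before the period ends, and by \eqref{eq:split} the final value of $\mf X$ again does not depend on $\theta$. By induction, the last period starts in $\mathcal R$ for large $\theta$.
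\end{rem}

\section{Conclusions}

Under its original hypotheses, the convergence theorem for REDCHO follows from a change of variables, the inequality $\dot N\le c-\lambda N$, and a compactness argument at the minimum of $N(t)+\varepsilon t$. The parameter $\theta$ enters the resulting neighborhoods only through the factor $\theta^{m+1}$. Like the original proof, this one gives no numerical value for the radius $b$, and it does not decide whether convergence is global for arbitrary damping rates.

\appendix
\section{Existence of admissible gains}\label{ap:edcho}

This appendix is not used above. It shows that the hypothesis on the gains can always be met, a result due to \cite[Theorem 7]{edcho}. We claim no novelty for the construction. For $\mu\ge1$, the functions $V_\mu$ below are the Fenchel--Young gaps of \cite[Section V-B]{chains}, whose scalar form goes back to \cite{cruz}. We combine them by a maximum.

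\begin{prop}
For every connected undirected $\mathcal G$, $m\ge0$ and $L>0$, there are gains for which every solution of $\Sigma_0$ vanishes after a finite time.
\end{prop}

\begin{proof}
\emph{Coordinates.} Let $d_\mu=1+r_\mu/(m+1)$. On $\one^\perp$ define $\phi_0(x)=x^\top x/2$ and $\phi_\mu(x)=\sum_e|(D^\top x)_e|^{d_\mu}/d_\mu$ for $1\le\mu\le m$. Their gradients are $f_0(x)=x$ and $f_\mu(x)=D\sgn{D^\top x}{d_\mu-1}$. Since $1<d_\mu\le2$ and $D^\top$ is injective on $\one^\perp$, each $\phi_\mu$ is superlinear and is strongly convex on bounded sets. Hence $f_\mu$ is a bijection of $\one^\perp$ with a locally Lipschitz inverse.

Write $k_\mu=\kappa_0\cdots\kappa_\mu$ and $k_{-1}=1$. Define $\xi_0,\dots,\xi_m$ by $Z_\mu=k_{\mu-1}f_\mu(\xi_\mu)$, and put $\xi_{m+1}=0$. The $\xi_\mu$ are locally absolutely continuous, and $\Sigma_0$ becomes
\begin{equation}\label{eq:xi}
\begin{aligned}
\ddt f_\mu(\xi_\mu)&=\kappa_\mu\big(f_{\mu+1}(\xi_{\mu+1})-f_{\mu+1}(\xi_0)\big),\qquad\mu<m,\\
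\ddt f_m(\xi_m)&=\kappa_m\big(Z_{m+1}/k_m-D\lceil D^\top\xi_0\rfloor^0\big).
\end{aligned}
\end{equation}
Fix $K>0$ such that $2L\|x\|_1\le K\|D^\top x\|_1$ on $\one^\perp$. We will ensure that $k_m\ge K$. The function
\[
V_\mu=\phi_\mu(\xi_{\mu+1})-\phi_\mu(\xi_\mu)-f_\mu(\xi_\mu)^\top(\xi_{\mu+1}-\xi_\mu)
\]
is nonnegative, homogeneous of degree $d_\mu$ in $\xi$, and zero exactly when $\xi_\mu=\xi_{\mu+1}$. Hence $\mathcal K=\{\xi:V_0,\dots,V_m\le1\}$ is compact. By \eqref{eq:xi},
\begin{equation}\label{eq:Vdot}
\dot V_\mu\le-\kappa_\mu A_\mu+\big(f_\mu(\xi_{\mu+1})-f_\mu(\xi_\mu)\big)^\top\dot\xi_{\mu+1},
\end{equation}
where
\begin{align*}
A_\mu&=(\xi_\mu-\xi_{\mu+1})^\top\big(f_{\mu+1}(\xi_0)-f_{\mu+1}(\xi_{\mu+1})\big),\qquad\mu<m,\\
A_m&=\|D^\top\xi_0\|_1-\|D^\top(\xi_m-\xi_0)\|_1-\tfrac12\|D^\top\xi_m\|_1.
\end{align*}
Each $A_\mu$ is continuous, and it is positive when $\xi_0=\xi_\mu\ne\xi_{\mu+1}$. By \eqref{eq:xi} and the Lipschitz property of the inverses, the last term of \eqref{eq:Vdot} is at most $M\kappa_{\mu+1}$ on $\mathcal K$. Here $\kappa_{m+1}=0$, and $M$ does not depend on the gains.

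\emph{Choice of constants.} Set $\beta_m=1$ and descend through $\mu=m,\dots,0$. The continuous function $\max\{A_\mu,V_0,\dots,V_{\mu-1}\}$ is positive on the compact set $\mathcal K\cap\{V_\mu=\beta_\mu\}$, so it strictly exceeds some $\eta_\mu>0$ there. If $\mu\ge1$, set $\beta_{\mu-1}=\min\{\beta_\mu,\eta_\mu\}$. Next take $\kappa_m=K$, and choose $\kappa_{m-1},\dots,\kappa_0\ge1$ in turn so that $\kappa_\mu\eta_\mu>M\kappa_{\mu+1}$. Then $k_m\ge K$.

\emph{Decrease.} Let $V=\max_\mu(V_\mu/\beta_\mu)^{1/d_\mu}$, which vanishes only at $\xi=0$. As in Lemma~\ref{le:bound}, $V$ is locally absolutely continuous where it is positive, and there $\dot V$ is almost everywhere the derivative of a term that attains the maximum. Suppose that $V=1$ at such a time, with the maximum attained at $\mu$. Then $\xi\in\mathcal K$, $V_\mu=\beta_\mu$, and $V_\nu\le\beta_\nu\le\eta_\mu$ for $\nu<\mu$. Hence $A_\mu>\eta_\mu$, and \eqref{eq:Vdot} gives
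\[
\dot V\le-\eta,\qquad \eta=\min_\mu\frac{\kappa_\mu\eta_\mu-M\kappa_{\mu+1}}{d_\mu\beta_\mu}>0.
\]
The scaling \eqref{eq:scale} preserves $\Sigma_0$ and replaces $V(t)$ by $\rho^{-(m+1)}V(\rho t)$. So it reduces any positive value of $V$ to the case $V=1$, and we obtain $\dot V\le-\eta V^{m/(m+1)}$ almost everywhere on $\{V>0\}$. Thus $V$ reaches zero in finite time and stays there.
\end{proof}

\end{document}
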